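# The Minimax Gap of Ambiguous Probabilistic Programs with Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

When ambiguity is described by band and φ-divergence constraints on the likelihood ratio (LR), a decision that minimizes the nominal failure probability also minimizes the worst-case one. We ask by what factor the worst-case failure probability can fall if the decision is randomized, or is made after the distribution is revealed. For problems with a convex feasible region and a loss that is convex in $d$ decision variables, we determine the largest possible gain to within a factor of 14. The result holds for every such ambiguity set, every $d$ and every positive nominal optimal value $\kappa$. One problem is extremal for all the sets at once, and with a larger absolute constant its loss can be taken linear. If the LR is confined to $[0,b]$ and $\beta=b\kappa\le 1$, the largest gain has order $\min\{b,\,1+d/\ln(1+1/\beta)\}$. For a divergence that grows like $t^\theta$ with $\theta>1$, it has order $1+d/\theta$ as $\kappa\to0$. We also characterize the ambiguity sets for which the gain disappears as $\kappa\to0$ with $d$ fixed.

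## 1 Introduction

Probability is a natural criterion for a decision maker whose main concern is that a system should not fail. Let $X\subset\Re^d$ be a feasible region, $\xi$ a random vector with nominal distribution $P_0$, and $H(x,\xi)$ a loss. Write $A_x=\{\xi:H(x,\xi)>0\}$ for the event that decision $x$ fails. The probability minimization problem (PM) has the optimal value

$$\kappa=\inf_{x\in X}P_0(A_x).\tag{1}$$

Since $P_0$ is usually an estimate, the decision maker may prefer to guard against a set $\mathbb P$ of distributions. She then faces the ambiguous PM

$$V_{\rm det}=\inf_{x\in X}\ \sup_{P\in\mathbb P}P(A_x).\tag{2}$$

Hu, Hong and So (2013) took $\mathbb P$ to consist of the distributions whose likelihood ratio (LR) $L=dP/dP_0$ belongs to

$$\mathbb L=\{L:\ a\le L\le b,\ \ \mathrm E_{P_0}[L]=1,\ \ \mathrm E_{P_0}[\phi_i(L)]\le\eta_i,\ i=1,\dots,m\}.\tag{3}$$

They proved that every solution of Problem (1) solves Problem (2). They also proved that an ambiguous chance constrained program (CCP) over $\mathbb L$ is a pure CCP with a different confidence level. Related reductions appear in Jiang and Guan (2016), Hu et al. (2018) and Heinlein et al. (2024).

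These results identify the best deterministic decision. They do not say that Problem (2) has a saddle point, and the worst distribution does depend on the decision. Two other values are therefore of interest:

$$V_{\rm ran}=\inf_{\mu}\ \sup_{P\in\mathbb P}\int P(A_x)\,\mu(dx),\qquad V_{\rm inf}=\sup_{P\in\mathbb P}\ \inf_{x\in X}P(A_x).$$

Here $\mu$ ranges over the *randomized decisions*, that is, the finitely supported distributions on $X$. The second value belongs to a decision maker who is informed of $P$ before she acts. Clearly $\kappa\le V_{\rm inf}\le V_{\rm ran}\le V_{\rm det}$. Our question is how large the ratios $V_{\rm det}/V_{\rm ran}$ and $V_{\rm det}/V_{\rm inf}$ can be when $X$ is convex and $H$ is convex in $x$.

It is known that randomization can help under ambiguity. Delage et al. (2019) gave conditions under which it does or does not, and Delage and Saif (2022) bounded its value in mixed-integer problems through a convex relaxation. The work closest to ours is that of Zhai et al. (2021). They observed that a mixture of classifiers can beat the nominal optimum when the LR is bounded, and they computed such mixtures by boosting. Their guarantee is stated in terms of the loss that a base learner achieves on every reweighting of the data, and it does not bound the gain in terms of the dimension. A recent preprint (arXiv:2612.39687) studies the minimax gap of general distributionally robust problems as a value of information. The minimax theorems that close this gap need the expected cost to be quasi-convex in $x$, and $P(A_x)$ need not be quasi-convex even for a linear loss.

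The Helly argument behind the centerpoint theorem of Rado (1946) shows that both ratios are at most $d+1$. We recall this argument below and claim no novelty for it. It ignores the ambiguity set and the risk level, and both turn out to matter.

Our main result accounts for the dimension, the ambiguity set and the risk level together. We define an explicit quantity $\Lambda_d(\kappa)$ from the parameters of $\mathbb L$ and prove that every convex problem has $V_{\rm inf}\ge\Lambda_d(\kappa)$. We then construct one problem that has $V_{\rm ran}\le14\Lambda_d(\kappa)$ for all sets $\mathbb L$ simultaneously. For the band $0\le L\le b$ and $\beta=b\kappa\le1$, the largest ratio has order $\min\{b,\,1+d/\ln(1+1/\beta)\}$. For a divergence of growth order $\theta>1$, it has order $1+d/\theta$ as $\kappa\to0$.

The lower bound on $V_{\rm inf}$ comes from a new inequality that limits how evenly a randomized decision can spread its failures over the scenarios. Its proof uses the upper bound theorem of Kalai (1984) and Eckhoff (1985), in a form similar to the scenario bounds of Campi and Garatti (2008) and Calafiore (2010). The extremal problem uses rapidly stretched points on a curve, an idea we take from Bukh et al. (2011). Its version with a linear loss uses a union bound over rooted subtrees, as in model-based compressed sensing (Baraniuk et al. 2010).

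Section 2 develops the general bounds for the ambiguous PM and CCP. Section 3 evaluates them for specific ambiguity sets, and Section 4 concludes. The constructions and two auxiliary proofs are in the Appendix.

## 2 Ambiguous Probabilistic Programs with Randomized Decisions

In (3) we assume that $0\le a<1<b\le\infty$, $m\ge0$ and $\eta_i>0$. Each $\phi_i$ is finite and convex on $(0,\infty)$, vanishes at 1, and is extended to 0 by its limit.

An *instance* in dimension $d\ge1$ is a triple $(X,H,P_0)$ such that $X\subset\Re^d$ is nonempty and convex, each $A_x$ is measurable, and $\{x\in X:H(x,\xi)\le0\}$ is convex for every $\xi$. For fixed parameters of $\mathbb L$ and $\kappa\in(0,1]$, define the *minimax gap*

$$\Gamma_d(\kappa)=\sup\ V_{\rm det}/V_{\rm ran},$$

where the supremum is over all instances in dimension $d$ with nominal optimal value $\kappa$. All our upper bounds on $\Gamma_d$ are obtained by bounding $V_{\rm inf}$ from below. Every statement about $\Gamma_d$ therefore remains true if $V_{\rm ran}$ is replaced by $V_{\rm inf}$.

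### 2.1 Worst-Case Probability Function

A randomized decision $\mu$ fails in scenario $\xi$ with probability $f_\mu(\xi)=\mu\{x:H(x,\xi)>0\}$. This function takes finitely many values. Define the *failure curve*

$$F_\mu(u)=\max\{\mathrm E_{P_0}[\chi f_\mu]:\ 0\le\chi\le1,\ \mathrm E_{P_0}[\chi]\le u\},\qquad 0\le u\le1.$$

It is the part of the nominal failure probability that comes from the worst fraction $u$ of the scenarios. Equivalently, it is the integral over $[0,u]$ of the decreasing rearrangement of $f_\mu$, so it is concave and nondecreasing.

Consider a step function $\ell=\sum_j\lambda_j\mathbb 1_{[0,u_j]}$ on $[0,1]$, with finitely many terms and $\lambda_j\ge0$. Call it *admissible* if it satisfies the constraints of (3) with Lebesgue measure in place of $P_0$. For a nonnegative function $F$ of $u\in[0,1]$, put

$$\rho[F]=\sup\Big\{\sum_j\lambda_jF(u_j):\ \ell\text{ is admissible}\Big\}.$$

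The functional $\rho$ depends only on the parameters of $\mathbb L$. It is monotone, subadditive and positively homogeneous, and $\rho[u]=1$. The following lemma is a standard rearrangement argument.

**Lemma 1.** *The worst-case failure probability of $\mu$ is $\sup_{L\in\mathbb L}\mathrm E_{P_0}[Lf_\mu]=\rho[F_\mu]$. Moreover, for each admissible $\ell$ there is $L\in\mathbb L$ with $L\le\ell(0)$ and $\mathrm E_{P_0}[Lf_\mu]=\sum_j\lambda_jF_\mu(u_j)$.*

*Proof.* List the level sets of $f_\mu$ in decreasing order of value, and match them with consecutive intervals of $[0,1]$ of the same measures. On each level set, let $L$ be the average of $\ell$ over the matching interval. Jensen's inequality gives $L\in\mathbb L$, and the second claim follows.

Conversely, let $L\in\mathbb L$. Then $L'=\mathrm E_{P_0}[L\mid f_\mu]$ belongs to $\mathbb L$ and can be written as $\sum_j\lambda_j\mathbb 1_{B_j}$ with nested events $B_j$ and $\lambda_j\ge0$. The step function with $u_j=P_0(B_j)$ is admissible, and $\mathrm E_{P_0}[Lf_\mu]=\mathrm E_{P_0}[L'f_\mu]\le\sum_j\lambda_jF_\mu(u_j)$. □

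Let $g(s)=\rho[\min\{u,s\}]$. For a deterministic decision, Lemma 1 gives $\sup_{P\in\mathbb P}P(A_x)=g(P_0(A_x))$. Thus $g$ is the function given in dual form by Theorem 2 of Hu, Hong and So (2013). It is nondecreasing and $g(s)/s$ is nonincreasing, so it is continuous on $(0,1]$. Hence

$$V_{\rm det}=g(\kappa).$$

For a randomized decision the whole failure curve matters, and we need to know how low it can be. The answer involves the following function. For $r\ge0$, let $y_d(r)$ be the unique root $y\in[0,1)$ of

$$r=\frac{(d+1)\,y}{(1-y)^{d+1}}.\tag{4}$$

Let $W$ be the Lambert function, defined by $We^W=r$. It satisfies $\frac12\ln(1+r)\le W(r)\le\ln(1+r)$, and $W(r)\sim\ln r$ as $r\to\infty$.

**Proposition 1.** *The function $y_d$ is concave and increases from 0 to 1. The product $(d+1)y_d(r)$ is nondecreasing in $d$. For $r>0$,*

$$\frac12\Big(1+\frac{d+1}{W(r)}\Big)\le\frac1{y_d(r)}\le1+\frac{d+1}{W(r)}.$$

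We also need to know how soon randomly arriving convex constraints become inconsistent. Proposition 1 and the next lemma are proved in the Appendix.

**Lemma 2.** *Let finitely many convex sets $K_i\subset\Re^d$ arrive at independent exponential times with rates $q_i\ge0$. Suppose that $\sum_{i:x\notin K_i}q_i\ge\gamma>0$ for every $x\in\Re^d$. Let $\tau$ be the first time at which the sets that have arrived have no common point. Then $\tau<\infty$ almost surely, and for $s\ge0$,*

$$\mathrm E\,e^{-s\tau}\ge\Big(\frac{\gamma}{\gamma+s}\Big)^{d+1}.$$

We can now prove the key inequality.

**Theorem 1.** *In every instance in dimension $d$ with nominal optimal value $\kappa>0$, every randomized decision $\mu$ satisfies*

$$F_\mu(u)\ge\kappa\,y_d(u/\kappa),\qquad0\le u\le1.$$

*Proof.* Let $S$ be the support of $\mu$. The *type* of a scenario is the set $T\subset S$ of points that fail in it. Let $p_T$ be the nominal probability of type $T$, and let $C_T=\operatorname{conv}(S\setminus T)$. By convexity, no point of $C_T$ fails in a scenario of type $T$. Since $\operatorname{conv}S\subset X$,

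$$\sum_{T:\,x\notin C_T}p_T\ge\kappa\qquad\text{for all }x\in\operatorname{conv}S.\tag{5}$$

Fix $u\in(0,1]$. Choose $0\le q_T\le p_T$ by filling the types in decreasing order of $\mu(T)$ until $\sum_Tq_T=u$. Then $\sum_Tq_T\mu(T)=F_\mu(u)$. Call $T$ *light* if $q_T<p_T$. Every light type has $\mu(T)\le F_\mu(u)/u$. By (4), it suffices to prove that

$$\Big(1-\frac{F_\mu(u)}\kappa\Big)_+^{d+1}\le(d+1)\frac{F_\mu(u)}u.\tag{6}$$

Let $K$ be the intersection of $\operatorname{conv}S$ with the sets $C_T$ of all light types. If $K$ is empty, Helly's theorem shows that at most $d+1$ light types cover $S$. The right side of (6) is then at least 1, and we are done.

Suppose that $K$ is nonempty. By (5), each point of $K$ lies outside sets $K\cap C_T$ of total $q$-weight at least $\kappa$. The same is true for points outside $K$, which lie outside all these sets. Let the sets $K\cap C_T$ arrive with rates $q_T$, and let $\tau$ be as in Lemma 2. Let $Z$ be the set of points of $S$ that belong to no type that has arrived by time $\tau$. We bound $\mu(Z)$ from both sides.

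First, $Z$ is covered by at most $d+1$ light types. Otherwise, by Helly's theorem, some point of $\operatorname{conv}Z$ would lie in $\operatorname{conv}(Z\setminus T)$ for every light $T$. That point would belong to $K$ and to every $C_T$ that has arrived, contrary to the definition of $\tau$. Therefore

$$\mu(Z)\le(d+1)F_\mu(u)/u.$$

Second, fix $z\in S$, put $\sigma(z)=\sum_{T\ni z}q_T$, and suppose that $\sigma(z)<\kappa$. The types that do not contain $z$ satisfy the hypothesis of Lemma 2 with $\gamma=\kappa-\sigma(z)$. Let $\tau_z\ge\tau$ be the time at which they alone become inconsistent. If no type containing $z$ arrives by time $\tau_z$, then $z\in Z$. The arrivals of those types are independent of $\tau_z$ and have total rate $\sigma(z)$. Hence

$$\Pr\{z\in Z\}\ge\mathrm E\,e^{-\sigma(z)\tau_z}\ge\big(1-\sigma(z)/\kappa\big)_+^{d+1}.$$

The resulting bound on $\Pr\{z\in Z\}$ is trivial when $\sigma(z)\ge\kappa$. Since $\int\sigma\,d\mu=F_\mu(u)$, Jensen's inequality gives

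$$\mathrm E\,\mu(Z)\ge\big(1-F_\mu(u)/\kappa\big)_+^{d+1}.$$

The two bounds on $\mu(Z)$ yield (6). □

For comparison, the centerpoint argument runs as follows. The sets $C_T$ with $\mu(T)<1/(d+1)$ have a common point in $\operatorname{conv}S$ by Helly's theorem. So (5) gives $P_0\{f_\mu\ge1/(d+1)\}\ge\kappa$, and

$$F_\mu(u)\ge\min\{u,\kappa\}/(d+1).\tag{7}$$

This bound stops growing at $u=\kappa$. The bound of Theorem 1 keeps growing, at the order $(\kappa/d)\ln(1+u/\kappa)$, until it is of order $\kappa$.

### 2.2 Ambiguous Probability Minimization

Define

$$\Lambda_d(\kappa)=\max\big\{\kappa,\ \rho[\kappa\,y_d(u/\kappa)]\big\}.\tag{8}$$

Because $y_d$ is concave, $\Lambda_d$ is nondecreasing. Concavity also gives $\kappa y_d(u/\kappa)\ge r^{-1}y_d(r)\min\{u,r\kappa\}$, so that

$$\Lambda_d(\kappa)\ge\frac{g(r\kappa)}{r}\,y_d(r),\qquad0<r\le1/\kappa.\tag{9}$$

**Theorem 2.** *For every ambiguity set $\mathbb L$, every instance in dimension $d$ with nominal optimal value $\kappa>0$ satisfies $V_{\rm inf}\ge\Lambda_d(\kappa)$.*

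*Proof.* Taking $P=P_0$ gives $V_{\rm inf}\ge\kappa$. Fix an admissible $\ell$, and let $\mathbb L'=\{L\in\mathbb L:L\le\ell(0)\}$. This set is convex and bounded in $L^2(P_0)$, and it is closed by Fatou's lemma. It is therefore weakly compact. The function $\mathrm E_{P_0}[Lf_\mu]$ is affine in $\mu$, and it is affine and weakly continuous in $L$. For such a function, compactness of one of the two convex sets is enough to exchange the infimum and the maximum (Fan 1953). Using Lemma 1 and Theorem 1, we obtain

$$V_{\rm inf}\ge\max_{L\in\mathbb L'}\inf_\mu\mathrm E_{P_0}[Lf_\mu]=\inf_\mu\max_{L\in\mathbb L'}\mathrm E_{P_0}[Lf_\mu]\ge\sum_j\lambda_j\,\kappa\,y_d(u_j/\kappa).$$

It remains to take the supremum over $\ell$. □

With (7) in place of Theorem 1, the same proof gives the baseline $V_{\rm det}\le(d+1)V_{\rm inf}$. The next theorem shows that Theorem 2 is tight up to an absolute constant. Its proof is in the Appendix.

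**Theorem 3.** *Let $d\ge1$ and $\kappa\in(0,1]$. There are an instance in dimension $d$ with nominal optimal value $\kappa$ and a randomized decision $\mu$ such that, for every ambiguity set $\mathbb L$,*

$$V_{\rm ran}\le\rho[F_\mu]\le14\,\Lambda_d(\kappa).$$

*In this instance $X$ is a polytope, $P_0$ has finite support, and $H(\cdot,\xi)$ is a maximum of at most $d+1$ affine functions. If 14 is replaced by a larger absolute constant, the loss can be taken to be $H(x,\xi)=\xi^\top x$.*

Theorems 2 and 3 together give our main result:

$$\frac{g(\kappa)}{14\,\Lambda_d(\kappa)}\le\Gamma_d(\kappa)\le\frac{g(\kappa)}{\Lambda_d(\kappa)}.\tag{10}$$

The last part of Theorem 3 shows that a single random linear constraint already produces the full gap, up to a constant factor.

### 2.3 Ambiguous Chance Constrained Program

Consider the ambiguous CCP

$$\underset{x\in X}{\text{minimize}}\ \ h(x)\qquad\text{subject to}\quad P(A_x)\le\beta\ \text{ for all }P\in\mathbb P.$$

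Suppose that a cost $h_0$ can be achieved in the pure CCP for each $P\in\mathbb P$ separately. This is the case, for example, if a randomized decision supported on $\{h\le h_0\}$ meets the ambiguous chance constraint. The following corollary gives a confidence level at which one deterministic decision achieves the same cost.

**Corollary 1.** *Consider an instance in dimension $d$ and a quasi-convex $h$. Suppose that for each $P\in\mathbb P$ some $x\in X$ satisfies $h(x)\le h_0$ and $P(A_x)\le\beta$. Let $s\in(0,1]$.*

*(i) If $\Lambda_d(s)>\beta$, then some $x\in X$ satisfies $h(x)\le h_0$ and $P_0(A_x)<s$. This $x$ is feasible for the ambiguous CCP at level $g(s)$.*

*(ii) If $14\Lambda_d(s)\le\beta$, then there is an instance that satisfies the hypothesis and has no such $x$.*

*Proof.* Replace $X$ by the convex set $X\cap\{h\le h_0\}$, so that $V_{\rm inf}\le\beta$. If the nominal optimal value were at least $s$, Theorem 2 would give $V_{\rm inf}\ge\Lambda_d(s)$. This proves (i). For (ii), take $h\equiv h_0$ and the instance of Theorem 3 with $\kappa=s$. For each $P$, some point in the support of $\mu$ has $P(A_x)\le\beta$. □

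## 3 Ambiguity Set

We now evaluate (10) for the two families of sets singled out by Hu, Hong and So (2013). We then determine when the gap vanishes for rare failures.

### 3.1 Band Ambiguity Set

Let $m=0$ and $b<\infty$, and put $u_0=(1-a)/(b-a)$. For concave $F$ with $F(0)=0$, Jensen's inequality shows that the best admissible function is $a+(b-a)\mathbb 1_{[0,u_0]}$. Thus

$$\rho[F]=aF(1)+(b-a)F(u_0).\tag{11}$$

In particular, $g(\kappa)=b\kappa$ for $\kappa\le u_0$.

**Corollary 2.** *For the band $a\le L\le b$ and $0<\kappa\le u_0$,*

$$\frac1{42}\min\Big\{b,\ 1+\frac{d+1}{W(u_0/\kappa)}\Big\}\le\Gamma_d(\kappa)\le\min\Big\{b,\ \frac1{y_d(u_0/\kappa)}\Big\}\le\min\Big\{b,\ 1+\frac{d+1}{W(u_0/\kappa)}\Big\}.$$

*Proof.* Write $y=y_d(u_0/\kappa)$. By (11),

$$\max\{1/b,\ y\}\le\Lambda_d(\kappa)/g(\kappa)\le1/b+y.$$

Now apply (10) and Proposition 1. □

When $a=0$ we have $u_0/\kappa=1/\beta$, where $\beta=b\kappa$ is the robust optimal value. For example, if $d=10$ and $\beta=0.01$, the gap is below 3.7 however wide the band is, whereas the centerpoint bound is 11. For wide bands we can also locate the leading constant. The proof is in the Appendix.

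**Corollary 3.** *Let $\Gamma_d^*(\beta)$ be the supremum over $b>1$ of the gap $\Gamma_d(\beta/b)$ for the band $0\le L\le b$. As $\beta\to0$ and $d/\ln(1/\beta)\to\infty$,*

$$(\ln2-o(1))\,\frac d{\ln(1/\beta)}\le\Gamma_d^*(\beta)\le(1+o(1))\,\frac d{\ln(1/\beta)}.$$

### 3.2 φ-divergence Constrained Ambiguity Set

Let $a=0$, $b=\infty$ and $m=1$, with the radius $\eta$ fixed. Subtracting a multiple of $t-1$ from $\phi(t)$ does not change the set, so we may assume that $\phi\ge0$. By Jensen's inequality, for $0<s<1$ the value $g(s)$ is the largest $p\in[s,1]$ with

$$s\,\phi\Big(\frac ps\Big)+(1-s)\,\phi\Big(\frac{1-p}{1-s}\Big)\le\eta.\tag{12}$$

Suppose that $\phi(t)/t\to\infty$. Then (12) forces $g(s)\to0$ as $s\to0$. For small $s$ the constraint is therefore active, and its second term tends to 0. Hence

$$s\,\phi\big(g(s)/s\big)\to\eta.\tag{13}$$

**Corollary 4.** *Suppose that $\phi(t)\sim\gamma t^\theta$ as $t\to\infty$, where $\gamma>0$ and $\theta>1$. Then*

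$$\frac1{28}\Big(1+\frac{d+1}\theta\Big)\le\liminf_{\kappa\to0}\Gamma_d(\kappa)\le\limsup_{\kappa\to0}\Gamma_d(\kappa)\le4\Big(1+\frac{d+1}\theta\Big).$$

*Proof.* Let $\theta'=\theta/(\theta-1)$ and $G=d+1$. By (13), $g(s)\sim(\eta/\gamma)^{1/\theta}s^{1/\theta'}$. From (9) and (10), $\limsup\Gamma_d(\kappa)\le r^{1/\theta}/y_d(r)$ for every $r>0$. Take $r=\theta e^\theta$. Then $W(r)=\theta$ and $r^{1/\theta}\le e^{1+1/e}<4$, so Proposition 1 gives the upper bound.

For the lower bound, fix $0<\gamma_0<\gamma$ and choose $t_0\ge0$ such that $\phi(t)\ge\gamma_0(t-t_0)_+^\theta$ for all $t\ge0$. For admissible $\ell$, Hölder's inequality gives

$$\sum_j\lambda_j\kappa\,y_d(u_j/\kappa)=\int_0^1\ell(u)\,y_d'(u/\kappa)\,du\le t_0\kappa+(\eta/\gamma_0)^{1/\theta}\kappa^{1/\theta'}\|y_d'\|_{\theta'},$$

where the norm is taken on $(0,\infty)$. By (4), $dr/dy\ge G(1-y)^{-G}$. Therefore

$$\|y_d'\|_{\theta'}=\Big(\int_0^1\Big(\frac{dr}{dy}\Big)^{1-\theta'}dy\Big)^{1/\theta'}\le G^{-1/\theta}\Big(1+\frac G{\theta-1}\Big)^{-1/\theta'}\le\frac2{1+G/\theta}.$$

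The last step holds because both $G$ and $1+G/(\theta-1)$ are at least $(1+G/\theta)/2$. Since $\kappa=o(g(\kappa))$ and $\gamma_0<\gamma$ is arbitrary, $\limsup\Lambda_d(\kappa)/g(\kappa)\le2/(1+G/\theta)$. The lower bound follows from (10). □

Corollary 4 covers the modified $\chi^2$-distance, the $\chi$-distance of order $\theta$, and the Cressie–Read divergence with $\theta>1$. A comparison with Corollary 2 shows that the growth order $\theta$ plays the role that $\ln(1/\beta)$ plays for a band.

For the other divergences listed by Hu, Hong and So (2013), the centerpoint bound is already sharp in the limit. Let $X$ be a $d$-dimensional simplex with barycentric coordinates $x_0,\dots,x_d$, and let $(d+1)\kappa\le1$. For each $i$, impose $x_i\le0$ in a scenario of probability $\kappa$. Choosing a vertex uniformly at random shows that

$$\Gamma_d(\kappa)\ge\frac{(d+1)\,g(\kappa)}{g((d+1)\kappa)}.\tag{14}$$

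For the Kullback–Leibler divergence and the J-divergence, (13) gives $g(s)\sim\eta/\ln(1/s)$. The remaining divergences have $\phi(t)=O(t)$ as $t\to\infty$, and (12) gives $g(0+)>0$. In both cases $\Gamma_d(\kappa)\to d+1$ as $\kappa\to0$.

### 3.3 Ambiguity Sets with a Vanishing Gap

We return to the general set $\mathbb L$ and ask when the nominal optimum is nearly optimal among randomized decisions too.

**Corollary 5.** *Fix $d\ge1$ and the parameters of $\mathbb L$. Then $\Gamma_d(\kappa)\to1$ as $\kappa\to0$ if and only if $g(2s)/g(s)\to2$ as $s\to0$.*

*Proof.* Suppose that the condition holds. Then $g(r\kappa)/g(\kappa)\to r$ whenever $r$ is a power of two. By (9) and (10), $\limsup\Gamma_d(\kappa)\le1/y_d(r)$, which tends to 1 as $r\to\infty$. Conversely, (14) in dimension one gives $\Gamma_d(\kappa)\ge\Gamma_1(\kappa)\ge2g(\kappa)/g(2\kappa)\ge1$. □

The criterion does not involve $d$. It holds whenever $b<\infty$, because $g(s)/s$ is then monotone and bounded. It also holds for $\phi(t)=e^{t-1}-t$, where (13) gives $g(s)\sim s\ln(1/s)$. It fails for all the divergences named in Section 3.2. Thus, in fixed dimension, adding any finite upper bound on the LR to one of those divergence constraints removes the gap in the limit of rare failures.

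## 4 Conclusions

Under LR ambiguity the nominal optimum is the best deterministic decision, but randomizing or learning the distribution can still lower the worst-case failure probability. For convex problems we have determined the largest possible gain to within a factor of 14. Up to this factor, the single failure curve $\kappa y_d(u/\kappa)$, together with the trivial bound $\kappa$, describes the extreme case for every set of the form (3).

These results concern the worst instance, and a particular problem may have no gap at all. We have not determined the exact constants. In particular, the leading constant in Corollary 3 is only known to lie between $\ln2$ and 1, and our constant for linear losses is very large.

## A Appendix

### A.1 Proof of Proposition 1

The right side of (4) is convex and increases from 0 to $\infty$, which gives the first claim. Put $G=d+1$. The number $z=Gy_d(r)$ solves $z=r(1-z/G)^G$. The right side of this equation decreases in $z$, increases in $G$, and is at most $re^{-z}$. Hence $z$ is nondecreasing in $G$, and $z\le W$, where $W=W(r)$. It follows that $1/y_d(r)\ge\max\{1,G/W\}$, which gives the lower bound.

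At $y=W/(G+W)$, the right side of (4) is at most $W(1+W/G)^G\le We^W=r$. Thus $y_d(r)\ge W/(G+W)$, which gives the upper bound. □

### A.2 Proof of Lemma 2

We use the following form of the theorem of Kalai (1984) and Eckhoff (1985). If no point of $\Re^d$ lies in more than $r$ of $n$ given convex sets, with repetitions allowed, then at most

$$\sum_{i=0}^d\binom{n-r}{i}\binom r{k-i}$$

of the $k$-element subfamilies have a common point. This is also the one-color case of Theorem 10 of Bulavka et al. (2020), whose Theorem 12 contains the binomial limit used below. Empty sets cause no difficulty, because the bound is nondecreasing in $n$.

Let $q=\sum_iq_i$, and take $\lceil Mq_i\rceil$ copies of each $K_i$. Every point misses at least $\lceil M\gamma\rceil$ of the copies, so the theorem applies with $n-r=\lceil M\gamma\rceil$. Divide the bound by $\binom nk$ and let $M\to\infty$. We find that $k$ independent draws from the distribution $(q_i/q)$ have a common point with probability at most $\Pr\{\mathrm{Bin}(k,\gamma/q)\le d\}$.

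The arrival times can be realized as the first occurrences of the sets in a Poisson stream of such draws with rate $q$. Averaging over the number of draws up to time $t$ gives

$$\Pr\{\tau>t\}\le\Pr\{\mathrm{Poisson}(\gamma t)\le d\}.$$

So $\tau$ is stochastically no larger than a sum of $d+1$ independent exponential variables of rate $\gamma$. Both claims follow. □

### A.3 Two Systems of Constraints

Let $N$ be a power of two, and consider the complete binary tree with leaves $1,\dots,N$. A *$(G,c)$-system* consists of points $x^1,\dots,x^N$, one convex constraint for each inner node, and $cM$ convex constraints for each leaf, for some integer $M\ge1$. With $X=\operatorname{conv}\{x^1,\dots,x^N\}$, we require two properties.

**(T1)** The point $x^j$ satisfies every constraint that does not belong to leaf $j$ or to one of its ancestors.

**(T2)** Every $x\in X$ violates at least $G$ inner constraints or at least $M$ leaf constraints.

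**Lemma 3.** *For every $d\ge1$ and every $N$, there is a $(d+1,1)$-system in $\Re^d$ in which each constraint consists of at most $d+1$ affine inequalities.*

*Proof.* Take $M=1$ and $x^j=(4^j,4^{2j},\dots,4^{dj})$, and write $x_0=1$. Identify each node with the set $\{p,\dots,q\}$ of leaves below it. Its constraint consists of the inequalities

$$x_i\le4^{p-1}x_{i-1}+4^{-q-1}x_{i+1},\qquad i=1,\dots,d-1,$$

together with $x_0\le4^{-q-1}x_1$ if $p=1$, and $x_d\le4^{p-1}x_{d-1}$ if $q=N$. At $x^j$, the displayed inequalities read $1\le4^{p-1-j}+4^{j-q-1}$, which holds if $j<p$ or $j>q$. If $p=1$, a leaf $j$ outside the node has $j>q$, and if $q=N$, it has $j<p$. So the two additional inequalities hold as well, and (T1) follows.

Let $x\in X$, and put $t_i=x_i/x_{i-1}$ for $i=1,\dots,d$. The Cauchy–Schwarz inequality gives $x_i^2\le x_{i-1}x_{i+1}$, so $4\le t_1\le\dots\le t_d\le4^N$. Let $k_i$ be the integer with $\frac12\cdot4^{k_i}<t_i\le2\cdot4^{k_i}$, and set $k_0=1$ and $k_{d+1}=N$. Then $k_0\le k_1\le\dots\le k_{d+1}$.

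We claim that $x$ violates the constraint of every node that contains both $k_i$ and $k_{i+1}$ for some $i$. For $1\le i\le d-1$, the right side of the $i$th inequality divided by $x_i$ is

$$4^{p-1}/t_i+4^{-q-1}t_{i+1}<\tfrac12+\tfrac12.$$

For $i=0$ we have $p=1$ and $4^{-q-1}t_1\le\frac12$. For $i=d$ we have $q=N$ and $4^{p-1}/t_d<\frac12$. This proves the claim.

If two consecutive $k_i$ coincide, then $x$ violates a leaf constraint. Otherwise, consider the lowest common ancestors of the $d+1$ consecutive pairs. They are distinct, because at most one pair straddles the midpoint of a given node. So $x$ violates $d+1$ inner constraints, and (T2) holds. □

**Lemma 4.** *Let $C_0=3\cdot2^{20}$. For every integer $G\ge1$ and every $N$, there is a $(G,4)$-system in dimension $C_0G$ in which each constraint has the form $\xi^\top x\le0$.*

*Proof.* Take $M=G$, and replace each leaf by a path of $4G$ nodes. We define one constraint for each node of the enlarged tree. The constraints on a path belong to the leaf that it replaces. Number the nodes $1,\dots,R$.

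We first color the nodes with $B=2^{20}G$ colors. For a subtree $U$ that contains the root and has $4G$ nodes, let $U^+$ consist of $U$ and the children of its nodes. There are at most $4^{4G}$ such subtrees, and $|U^+|\le8G+1$. Choose the colors independently and uniformly. Call a node of $U^+$ a *repeat* if a lower-numbered node of $U^+$ has the same color. Given the colors of the lower-numbered nodes, this has probability at most $8G/B$, and the first node is never a repeat. So the probability that some $U^+$ has $G$ or more repeats is at most

$$4^{4G}\,2^{8G}\,(8G/B)^G=2^{-G}<1.$$

Fix a coloring for which this does not happen. Then in each $U$, at least $2G$ nodes have a color that occurs only once in $U^+$.

Split $\Re^{3B}$ into one block of three coordinates for each color. For a node $\nu$, define vectors $e_\nu$ and $\xi_\nu$ that vanish outside the block of its color. In that block they equal $(1,\nu,\nu^2)$ and $(1-\nu^2,2\nu,-1)$, respectively. For nodes of the same color, $\xi_\nu^\top e_\omega=1-(\nu-\omega)^2$, and for nodes of different colors the product is 0. Hence

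$$\xi_\nu^\top e_\nu=1,\qquad-R^2\le\xi_\nu^\top e_\omega\le0\quad\text{for }\omega\ne\nu.$$

The constraint of node $\nu$ is $\xi_\nu^\top x\le0$. Let $\varepsilon=1/(2R^3)$. Let $x^j$ be the sum of $\varepsilon^{\operatorname{depth}(\nu)}e_\nu$ over the $j$th branch, from the root to the end of the $j$th path. Property (T1) is immediate.

Let $x=\sum_j\alpha_jx^j$ be a convex combination. Then $x=\sum_\nu\gamma_\nu e_\nu$, where $\gamma_\nu$ is $\varepsilon^{\operatorname{depth}(\nu)}$ times the total weight of the branches through $\nu$. The coefficient of a node is at most $\varepsilon$ times that of its parent, and at least $4G$ coefficients are positive. Let $U$ consist of $4G$ nodes with the largest coefficients, and let $\delta>0$ be the smallest of these coefficients. Then $U$ is a subtree containing the root. A node outside $U^+$ has its parent outside $U$, so its coefficient is at most $\varepsilon\delta$. If $\nu\in U$ has a color that occurs only once in $U^+$, it follows that

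$$\xi_\nu^\top x\ge\delta-R\cdot R^2\varepsilon\delta>0.$$

Thus $x$ violates at least $2G$ constraints, which gives (T2). □

### A.4 Proof of Theorem 3

We first turn a $(G,c)$-system into an instance. Suppose that $(c+1)N\kappa\le1$, and fix a power of two $n\le G$. Discard the inner nodes of depth less than $\log_2n$, of which there are at most $n-1$. Make each remaining constraint a scenario. Give each inner constraint probability $w=\kappa/(G-n+1)$ and each leaf constraint probability $\kappa/M$. The total is at most $(c+1)N\kappa$, and the rest goes to a scenario in which no decision fails.

By (T2), every decision fails with probability at least $\kappa$. Scale the probabilities of the constraints down by a common factor so that the minimum is exactly $\kappa$. This can only lower failure curves, so we may estimate them before scaling.

Let $\mu$ be uniform on $x^1,\dots,x^N$. By (T1), $f_\mu\le2^{-i}$ on the inner scenarios of depth $i$, which have total probability $2^iw$. Also $f_\mu\le1/N$ on the leaf scenarios, which have total probability $cN\kappa$. Replace $f_\mu$ by these upper bounds. The first $i$ retained inner levels then have probability $nw(2^i-1)$ and contribute $iw$. Between these points their failure curve is linear, so it lies below the concave function $w\log_2(1+u/(nw))$. Therefore

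$$F_\mu(u)\le w\min\Big\{\log_2\Big(1+\frac u{nw}\Big),\ \Big(\log_2\frac Nn\Big)_+\Big\}+\min\Big\{\frac uN,\ c\kappa\Big\}.\tag{15}$$

Now let $G\ge2$ and $(c+1)\kappa\le1$. Choose $n$ with $G/4<n\le G/2$. Let $N$ be the largest power of two with $(c+1)N\kappa\le1$ and $N\le n2^G$. Write $r=u/\kappa$ and $y=y_{G-1}(r)$, so that $r=Gy(1-y)^{-G}$.

Consider the first term of (15). It is nondecreasing in $w$, and $w\le2\kappa/G$. So it is at most

$$2\kappa\min\{G^{-1}\log_2(1+2r),\ 1\}.$$

If $y\ge1/5$, this is at most $10\kappa y$. If $y\le1/5$, then

$$\ln(1+2r)\le\ln(1+2Gy)-G\ln(1-y)\le\tfrac{13}4Gy.$$

Since $13/(2\ln2)<10$, the term is again at most $10\kappa y$.

Consider the second term. By the choice of $N$, either $1/N<2(c+1)\kappa$ or $N=n2^G$. In the first case the term is at most $2(c+1)\kappa u$. In the second case it is at most $2(c+1)\kappa y$. Indeed, if $y\le1/2$ then $r\le Gy2^G$ and so $u/N\le4\kappa y$, while if $y\ge1/2$ then $c\kappa\le2c\kappa y$.

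Applying $\rho$ and using $\rho[u]=1$, we obtain in both cases

$$\rho[F_\mu]\le(12+2c)\,\Lambda_{G-1}(\kappa).\tag{16}$$

If $(c+1)\kappa>1$, use instead the trivial instance in which $X$ is one nonzero point that violates a linear constraint with probability $\kappa$. It has $\rho[F_\mu]=g(\kappa)\le1<(c+1)\kappa$, so (16) still holds.

Lemma 3 and (16), with $G=d+1$ and $c=1$, give the constant 14.

For a linear loss and $d\ge2C_0$, use Lemma 4 with $G=\lfloor d/C_0\rfloor$ and embed the system in $\Re^d$. Proposition 1 gives

$$\Lambda_{G-1}(\kappa)\le\frac{d+1}G\,\Lambda_d(\kappa)\le2C_0\,\Lambda_d(\kappa),$$

so (16) yields the constant $40C_0$. For $d<2C_0$, use the trivial instance. By (9) and Proposition 1,

$$g(\kappa)\le\Lambda_d(\kappa)/y_d(1)\le3(d+1)\Lambda_d(\kappa)\le6C_0\,\Lambda_d(\kappa).\qquad\square$$

### A.5 Proof of Corollary 3

The upper bound follows from Corollary 2 and $W(1/\beta)\sim\ln(1/\beta)$.

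For the lower bound, fix $\varepsilon\in(0,1)$ and suppose that $G=d+1\ge1/\varepsilon$. Choose a power of two $n\in(\varepsilon G/2,\varepsilon G]$. Let $b\ge2$ and $\kappa=\beta/b$, and let $N$ be the largest power of two with $2N\kappa\le1$. Then $1/N<4\kappa$. Build the instance of Section A.4 from Lemma 3 with these values of $n$ and $N$. By (11) and (15),

$$\frac{V_{\rm ran}}{V_{\rm det}}\le\frac{F_\mu(1/b)}\kappa\le\frac1{(1-\varepsilon)G}\log_2\Big(1+\frac2{\varepsilon\beta}\Big)+\frac4b.$$

Letting $b\to\infty$ gives

$$\Gamma_d^*(\beta)\ge\frac{(1-\varepsilon)G}{\log_2(1+2/(\varepsilon\beta))}.$$

Since $\varepsilon$ is arbitrary, the lower bound follows. □
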